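\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The Cost of Negative Curvature in Zeroth-order Hessian Recovery via Trace Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Wang and Yu recover an $n\times n$ Hessian of rank $r$ from $\mathcal O(nr^2\log^2 n)$ finite differences by trace norm minimization, and $\mathcal O(nr)$ are known to suffice. We ask whether a better choice of directions can bring the count down to the number of degrees of freedom, $d=nr-\binom r2$. The answer depends on the signs of the eigenvalues. We consider noiseless, non-adaptive, randomized finite differences, minimize over symmetric matrices, and require that each Hessian of rank at most $r$ with at most $q\le r/2$ negative eigenvalues be recovered with probability $1-1/n$. Let $r\to\infty$ with $r=o(n)$. For $q=0$ the optimal count is exactly $d$. For $q\ge1$ it exceeds $d$ by at least $\frac14nq\log(r/q)$ and by at most $\mathcal O(nr^{4/5}q^{1/5}+r^2)$. Thus $(1+o(1))d$ finite differences suffice if and only if $q=o(r)$, while a single negative eigenvalue already costs $\Omega(n\log r)$ extra measurements. The lower bound holds for arbitrary linear measurements.
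\end{abstract}

\section{Introduction}

When an objective function is available only through its values, its Hessian has to be assembled from finite differences. A symmetric $n\times n$ matrix of rank $r$ has
\[
d:=nr-\binom r2
\]
degrees of freedom, so a low-rank Hessian should need far fewer than $n^2$ of them. \citet{WWY} confirmed this by proving that trace norm minimization succeeds with $\mathcal O(nr^2\log^2n)$ finite differences along random directions, with no incoherence condition.

This paper studies how far that guarantee can be improved if the convex program is kept and the directions are chosen as well as possible. The order $nr$ is already known to be achievable, but the known thresholds for isotropic random measurements are $3nr$ and $6nr$. The remaining question is whether the program can work at the limit $d$. In the low-rank regime with growing rank, we show that it can do so asymptotically if and only if almost all nonzero eigenvalues have the same sign.

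We first set up the problem, then review the known bounds and describe our results.

\subsection{Hessian Recovery as a Design Problem}

For a twice continuously differentiable $f$ with $H=\nabla^2f(x)$, the finite difference along $(u,v)$ satisfies
\[
\frac{f(x+\delta u+\delta v)-f(x+\delta u-\delta v)-f(x-\delta u+\delta v)+f(x-\delta u-\delta v)}{4\delta^2}\longrightarrow u^\top Hv
\]
as $\delta\to0$. Like Theorem 1 of \citet{WWY}, our results concern this limiting value. It equals $\langle u\odot v,H\rangle$, where $u\odot v:=(uv^\top+vu^\top)/2$.

A \emph{design} of size $M$ is a random list of symmetric matrices $A_1,\dots,A_M$ whose law does not depend on $H$. The matrices need not be independent. It is a \emph{finite-difference design} if every $A_i$ has the form $u_i\odot v_i$. We say that $H$ is \emph{recovered} if it is the unique solution of
\begin{equation}\label{eq:prog}
\min_{\widehat H=\widehat H^\top}\|\widehat H\|_1\quad\text{subject to}\quad\langle A_i,\widehat H\rangle=\langle A_i,H\rangle,\quad i=1,\dots,M .
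\end{equation}
\citet{WWY} minimize over all square matrices. Whenever their program has $H$ as its unique solution, so does (\ref{eq:prog}). Our lower bound therefore covers their program too. Our upper bounds are for (\ref{eq:prog}).

For $0\le q\le r/2$, let $\cH(r,q)$ be the set of symmetric $n\times n$ matrices of rank at most $r$ with at most $q$ negative eigenvalues. Let $M^*(n,r,q)$ be the smallest size of a finite-difference design that recovers each fixed $H\in\cH(r,q)$ with probability at least $1-1/n$. The design may depend on $n$, $r$ and $q$. Since $H$ and $-H$ are recovered together, the case $q=\lfloor r/2\rfloor$ covers all Hessians of rank at most $r$.

\subsection{Existing Bounds}

\textbf{(M1) Isotropic random measurements.} \citet{CZ} proved that $\mathcal O(nr)$ measurements $u^\top Hv$ with Gaussian $u,v$ suffice; see also \citet{KRT}. \citet{LPWY} obtain this order for Hessian estimation. At low rank, the sharp threshold is about $6nr$ for dense Gaussian measurements of a square matrix \citep{CRPW,ALMT}. For random quadratic measurements it is about $3nr$, even when $H$ is known to be positive semidefinite \citep{ASH}. These thresholds belong to particular ensembles and say nothing about other designs.

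\textbf{(M2) Designs for semidefinite matrices.} The first $r$ rows and the trace determine a generic positive semidefinite matrix of rank $r$ among all positive semidefinite matrices. This fact comes from quantum tomography \citep{FSC,BDK} and is the closest earlier work to our constructions. Its proof relies on positivity and does not allow a negative eigenvalue.

For an arbitrary design and a fixed matrix, the best published lower bound that we know is the dimension count $M\ge d$. A decoder other than (\ref{eq:prog}) attains it, because the first $r$ rows in a random basis determine $H$ through a Schur complement. Any excess over $d$ is thus a cost of the convex program.

\subsection{Our Contribution}

Let $r\to\infty$ and $r=o(n)$. For convex functions the baseline is $M^*(n,r,0)=d$, which we obtain by a small refinement of \textbf{(M2)}. Our main results concern $1\le q\le r/2$.
\begin{itemize}
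\item Every design, whether or not it consists of finite differences, needs at least $d+\frac14nq\log(r/q)$ measurements. So the cost of each negative eigenvalue grows with the ratio of positive to negative ones.
\item We construct a finite-difference design of size $d+\mathcal O(nr^{4/5}q^{1/5}+r^2)$. For $q=o(r)$ its size is $(1+o(1))nr$, which is optimal including the constant.
\end{itemize}
Together these show that $M^*(n,r,q)/d\to1$ if and only if $q/r\to0$. The two bounds on the excess $M^*-d$ do not match when $q/r\to0$, and we leave its exact order open.

\subsection{Prior Arts and Borrowed Tools}

Nonconvex iterations can come close to the dimension count in experiments with Gaussian measurements \citep{RG}. \citet{SX} prove lower bounds for semidefinite matrix sensing that hold for every design, but these concern condition numbers and not the number of measurements.

Our design oversamples a small subspace and uses it to recover the rest. This resembles the seeded matrices of \citet{KMSSZ}, which are decoded by message passing. In the analysis we use the restricted uniform boundedness theorem of \citet{CZ}, a deterministic form of the golfing iteration of \citet{Gross}, and Kashin representations \citep{GG,LV}.

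\section{Notations and Conventions}

We keep the norms of \citet{WWY}. For a matrix, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. For a vector, $\|\cdot\|$ is the Euclidean norm. The space $\Sym_n$ of real symmetric matrices carries the trace inner product. We write $A^+$ for the pseudoinverse and $P_S$ for the orthogonal projection onto $S\subseteq\R^n$.

Program (\ref{eq:prog}) depends only on $\cL:=\operatorname{span}\{A_1,\dots,A_M\}$, so we also say that $\cL$ recovers $H$. Enlarging $\cL$ preserves recovery. We put $d_j:=nj-\binom j2$, so that $d=d_r$. This is the codimension in $\Sym_n$ of the matrices that annihilate $j$ given independent vectors. Logarithms are natural. The letters $C$ and $c$ stand for positive absolute constants that may change from line to line, while subscripted constants are fixed.

\section{Main Results}

We begin with the lower bound, which is non-asymptotic.

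\begin{theorem}\label{thm:lower}
Let $1\le q\le r/2$, $r<n$ and $0\le\alpha<1/3$. Suppose that a design of size $M$ recovers each $H\in\cH(r,q)$ with probability at least $1-\alpha$. Then $\ell:=(M-d)/n$ is nonnegative, and
\begin{equation}\label{eq:lower}
\ell+2\ \ge\ \big(1-\sqrt{3\alpha}\big)^2\Big(1-\frac rn\Big)^2\,q\,\Big(1+\frac12\log\frac{\ell+r+1}{\ell+2q+1}\Big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $1\le q\le r/2$ and $r\le n$,
\[
M^*(n,r,q)\le nr+Cnr^{4/5}q^{1/5}+Cr^2 .
\]
\end{theorem}

The next statement, proved in the Appendix, shows that there is no excess without negative eigenvalues.

\begin{proposition}\label{prop:psd}
If $n\ge50$ and $1\le r\le n/2$, then $M^*(n,r,0)=d$.
\end{proposition}

\begin{corollary}\label{cor:main}
Consider a sequence of triples $(n,r,q)$ with $r\to\infty$, $r/n\to0$ and $1\le q\le r/2$. Then eventually
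\[
\tfrac14\,nq\log(r/q)\ \le\ M^*(n,r,q)-d\ \le\ Cnr^{4/5}q^{1/5}+Cr^2 ,
\]
and the lower bound also holds for designs that do not consist of finite differences. In particular, $M^*(n,r,q)/d\to1$ if and only if $q/r\to0$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper}. Put $x=\log(r/q)\ge\log2$. By concavity in $q$, we have $qx\ge\min\{\log r,\frac r2\log2\}\to\infty$. If $\ell\le qx/4$, then
\[
1+\frac12\log\frac{\ell+r+1}{\ell+2q+1}\ge1+\frac x2-\frac12\log\Big(3+\frac x4\Big)\ge\frac x3 .
\]
Now (\ref{eq:lower}) with $\alpha=1/n$ gives $qx/4+2\ge(1-o(1))qx/3$, which is eventually false. The last claim follows from $d\sim nr$ and $x\ge\log 2$.
\end{proof}

At the endpoint $q=\lfloor r/2\rfloor$ of the same regime, (\ref{eq:lower}) gives $M\ge(\frac32-o(1))nr$. This limits any improvement of the theorem of \citet{WWY} that keeps its program and covers all sign patterns. We now prove the two theorems.

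\subsection{Preparations}

The first lemma is the usual description of recovery by dual certificates.

\begin{lemma}\label{lem:cert}
Let $U\in\R^{n\times r}$ have orthonormal columns, with $\ran H\subseteq\ran U$. Call $Y\in\cL$ a certificate if $\|Y\|\le1$ and $Yu=\operatorname{sign}(\lambda)u$ whenever $Hu=\lambda u$ with $\lambda\neq0$.
\begin{enumerate}
\item[(i)] If $\cL$ recovers $H$, then a certificate exists.
\item[(ii)] Suppose that some certificate has all its eigenvectors with eigenvalue $\pm1$ in $\ran U$, and that no nonzero symmetric matrix $UKU^\top$ is orthogonal to $\cL$. Then $\cL$ recovers $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\|Y\|\le1$ and $A\in\Sym_n$. Expanding $A$ in its eigenvectors gives $\langle Y,A\rangle\le\|A\|_1$. Equality holds exactly when $Yu=\operatorname{sign}(\lambda)u$ for each eigenpair $(\lambda,u)$ of $A$ with $\lambda\ne0$.

For (i), a minimizer over $H+\cL^\perp$ has a subgradient $Y\in\cL$, and a subgradient satisfies $\|Y\|\le1$ and $\langle Y,H\rangle=\|H\|_1$. For (ii), each feasible $\widehat H$ has $\|\widehat H\|_1\ge\langle Y,\widehat H\rangle=\|H\|_1$. Equality forces $\ran\widehat H\subseteq\ran U$. Then $\widehat H-H=UKU^\top$ is orthogonal to $\cL$ and so vanishes.
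\end{proof}

For the lower bound we use the random Hessian
\begin{equation}\label{eq:prior}
H=\sum_{j=1}^r\lambda_ju_ju_j^\top .
\end{equation}
Here $U=(u_1,\dots,u_r)$ is a uniformly random orthonormal frame, the $|\lambda_j|$ are uniform on $[1,2]$ and independent of each other and of $U$, and exactly the last $q$ of the $\lambda_j$ are negative.

\begin{lemma}\label{lem:dim}
Suppose that a fixed subspace $\cL$ recovers (\ref{eq:prior}) with positive probability. Then almost surely
\begin{equation}\label{eq:onto}
\cL+\{A\in\Sym_n:AU=0\}=\Sym_n .
\end{equation}
Hence $\dim\cL\ge d$, and for each $J\subseteq\{1,\dots,r\}$ the space $\{A\in\cL:Au_j=0\text{ for }j\in J\}$ almost surely has dimension $\dim\cL-d_{|J|}$.
\end{lemma}

\begin{proof}
The matrices with $r-q$ positive and $q$ negative eigenvalues form a connected real-analytic manifold of dimension $d$. Its tangent space at $H$ is $T=\{A:AU=0\}^\perp$. The law of $H$ is absolutely continuous on this manifold, because $(\lambda,U)\mapsto H$ is a local diffeomorphism wherever the $\lambda_j$ are distinct.

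Restrict the orthogonal projection onto $\cL$ to the manifold. By analyticity, its differential attains its maximal rank on an open set of full measure. Suppose that this rank is less than $d$. By the constant rank theorem, the map is then locally a coordinate projection with fibers of positive dimension. Each fiber contains at most one recovered matrix. The set of recovered matrices is semialgebraic, hence measurable, and it is null by Fubini's theorem. This contradicts the assumption.

So $T\cap\cL^\perp=\{0\}$ almost surely, which is (\ref{eq:onto}). The identity persists when only the columns in $J$ are kept, and this gives the dimensions.
\end{proof}

The construction uses two consequences of known results. Their proofs are in the Appendix.

\begin{lemma}\label{lem:approx}
For all integers $N,k\ge1$ there is a subspace $\cK(N,k)\subseteq\Sym_N$ that is spanned by at most $CNk$ matrices $u\odot v$, contains $I$, and has the following property. For every $A\in\Sym_N$ there is $D\in\cK(N,k)$ with $\|A-D\|\le\|A\|_2/\sqrt k$.
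\end{lemma}

\begin{lemma}\label{lem:frame}
There is an absolute constant $c_0\in(0,1)$ for which the following holds. Let $0<\eps\le1$ and $n'=n+\lceil\eps n\rceil$. There are $z_1,\dots,z_{n'}\in\R^n$ with $\sum_jz_jz_j^\top=I$ such that, for every index set $J$ with $|J|\le c_0^2\eps^2n$, every $G\in\R^{n\times r}$ can be written as
\[
G=\sum_{j\notin J}z_jg_j^\top\qquad\text{with}\qquad\max_j\|g_j\|\le\frac{\|G\|_2}{c_0\eps\sqrt n}.
\]
\end{lemma}

\subsection{The High Level Roadmap}

The identity matrix meets the certificate conditions at every positive eigenvector. So we may try to build a certificate by starting from $I$ and subtracting an element of $\cL$ that annihilates the positive eigenvectors. The lower bound measures how much room there is for this.

Assume the hypotheses of Theorem \ref{thm:lower}. By averaging, some realization of the design recovers (\ref{eq:prior}) with probability at least $1-\alpha$, and Lemma \ref{lem:dim} gives $\ell\ge0$. Let $\cL$ be the span of this realization together with $I$. Define
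\[
\cL_j:=\{A\in\cL:Au_1=\dots=Au_j=0\},\qquad F_j:=\|\Pi_jI\|_2^2,
\]
where $\Pi_j$ is the orthogonal projection of $\Sym_n$ onto $\cL_j$. By Lemma \ref{lem:dim}, $m_j:=\dim\cL_j$ is almost surely constant. Since $r\ge2$, for $0\le j<r$ we have
\begin{equation}\label{eq:mj}
0<m_j\le M+1-d_j=n\ell+1+\sum_{i=j}^{r-1}(n-i)\le n(\ell+r-j).
\end{equation}
We will prove two estimates.
\begin{itemize}
\item \textbf{(A1):} Positive eigenvectors use up room. For $0\le j\le r$,
\[
\E F_j\le n\Big(1+\frac12\log\frac{\ell+r+1}{\ell+r-j+1}\Big)^{-1}.
\]
\item \textbf{(A2):} Eigenvectors of unknown sign need room:
\[
\E F_{r-2q}\ge\big(1-\sqrt{3\alpha}\big)^2\,\frac{q(n-r)^2}{n(\ell+2)} .
\]
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:lower} from \textbf{(A1)} and \textbf{(A2)}]
Take $j=r-2q$ in \textbf{(A1)}, compare with \textbf{(A2)}, and rearrange.
\end{proof}

For Theorem \ref{thm:upper}, let $P$ be the projection onto the negative eigenspace of $H$. We look for a certificate $I-2(P+\lambda W)$, where $W\succeq0$ has kernel $\ran U$ and $\lambda\|W\|<1$. Because $P$ has rank at most $q$, few finite differences are needed to approximate it with a small positive definite error. A second group of about $nr$ finite differences makes the error vanish on $\ran U$. That correction has a quadratic term supported on a small subspace, and a third group, confined to this subspace, absorbs it.

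\subsection{The Projection Arguments}

\begin{lemma}
Estimate \textbf{(A1)} holds.
\end{lemma}

\begin{proof}
Fix $j<r$ and condition on $u_1,\dots,u_j$. Then $u:=u_{j+1}$ is uniform on the unit sphere of a space of dimension $\nu=n-j$, and all elements of $\cL_j$ are supported on this space. The matrix $B:=\Pi_j(uu^\top)$ lies in $\cL_j$ and is orthogonal to $\cL_{j+1}$. Therefore
\[
F_j-F_{j+1}\ge\langle I,B\rangle^2/\|B\|_2^2,
\]
with the convention $0/0=0$. We have $\E\langle I,B\rangle=\tr(\Pi_jI)/\nu=F_j/\nu$. For an orthonormal basis $(D_i)$ of $\cL_j$, the fourth moments of the sphere give
\[
\E\|B\|_2^2=\sum_i\E(u^\top D_iu)^2=\sum_i\frac{(\tr D_i)^2+2}{\nu(\nu+2)}\le\frac{F_j+2m_j}{\nu^2}.
\]
By the Cauchy--Schwarz inequality,
\[
\E[F_{j+1}\mid u_1,\dots,u_j]\le F_j-\frac{F_j^2}{F_j+2m_j}=\frac{2m_jF_j}{F_j+2m_j}.
\]
The right side is concave in $F_j$. Removing the conditioning and applying Jensen's inequality, we obtain
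\[
\frac1{\E F_{j+1}}\ge\frac1{\E F_j}+\frac1{2m_j},
\]
where $1/0=\infty$. Since $F_0=n$, summing and using (\ref{eq:mj}) gives
\[
\frac n{\E F_j}\ge1+\frac12\sum_{i=r-j+1}^r\frac1{\ell+i}\ge1+\frac12\log\frac{\ell+r+1}{\ell+r-j+1}.\qedhere
\]
\end{proof}

\begin{lemma}
Estimate \textbf{(A2)} holds.
\end{lemma}

\begin{proof}
Put $k=r-2q$. Group the last $2q$ columns of $U$ into pairs $(a_i,b_i)$, and set
\[
E_0=\sum_{j\le k}u_ju_j^\top,\qquad E_i=a_ia_i^\top-b_ib_i^\top\quad(1\le i\le q).
\]
Call $\sigma\in\{\pm1\}^q$ \emph{good} if some $Y\in\cL$ has $\|Y\|\le1$ and $YU=(E_0+\sum_i\sigma_iE_i)U$. For each $\sigma$, the matrix $E_0+\sum_i\sigma_iE_i$ has the law of $\operatorname{sign}(H)$. By Lemma \ref{lem:cert}(i), the fraction $\beta=\beta(U)$ of sign vectors that are not good satisfies $\E\beta\le\alpha$.

\textbf{Certificates have a small projection.} Let $\sigma$ be good, with certificate $Y$. Then $I-Y\in\cL_k$, so $Y-\Pi_kY=I-\Pi_kI$. Since $\|Y\|_2^2\le n$,
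\begin{equation}\label{eq:room}
\|\Pi_kY\|_2^2=\|Y\|_2^2-(n-F_k)\le F_k .
\end{equation}
By (\ref{eq:onto}), we can choose $Y_i\in\cL$ with $Y_iU=E_iU$ for $0\le i\le q$. The matrices $B_i:=(\Pi_k-\Pi_r)Y_i$ do not depend on this choice. As $Y-Y_0-\sum_i\sigma_iY_i\in\cL_r$, inequality (\ref{eq:room}) implies
\[
\xi(\sigma):=\Big\|B_0+\sum_{i=1}^q\sigma_iB_i\Big\|_2^2=\|(\Pi_k-\Pi_r)Y\|_2^2\le F_k\qquad\text{for good }\sigma .
\]
For uniform $\sigma$, the mean of $\xi$ is $\sum_{i\ge0}\|B_i\|_2^2$ and its variance is $2\sum_{i\ne i'}\langle B_i,B_{i'}\rangle^2$. So $\E_\sigma\xi^2\le3(\E_\sigma\xi)^2$. Applying Cauchy--Schwarz to the signs that are not good gives $\E_\sigma\xi\le F_k+\sqrt{3\beta}\,\E_\sigma\xi$. Hence
\begin{equation}\label{eq:signs}
\big(1-\sqrt{3\beta}\big)\sum_{i=1}^q\|B_i\|_2^2\le F_k .
\end{equation}

\textbf{Each $B_i$ is large.} Fix $i\ge1$. Since $Y_i\in\cL_k$, we have $B_i=Y_i-\Pi_rY_i$, and so $B_iU=E_iU$. Thus $B_i$ lies in the space $\cL^{(i)}$ of elements of $\cL$ that annihilate all columns of $U$ other than $a_i$ and $b_i$. This space has dimension $m_{r-2}$. Writing $\Pi^{(i)}$ for the projection onto it, we get
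\[
2=\langle B_i,E_i\rangle\le\|B_i\|_2\,\|\Pi^{(i)}E_i\|_2 .
\]
Condition on the other $r-2$ columns, which fixes $\cL^{(i)}$. Then $a=(a_i+b_i)/\sqrt2$ and $b=(a_i-b_i)/\sqrt2$ form a uniform orthonormal pair in dimension $\nu=n-r+2$. For $D\in\cL^{(i)}$ with $\|D\|_2=1$,
\[
\E\langle D,E_i\rangle^2=4\,\E(b^\top Da)^2\le\frac{4\,\E\|Da\|^2}{\nu-1}=\frac4{\nu(\nu-1)}.
\]
Summing over an orthonormal basis and using (\ref{eq:mj}), we find
\[
\E\|B_i\|_2^{-2}\le\frac{m_{r-2}}{(n-r)^2}\le\frac{n(\ell+2)}{(n-r)^2}.
\]

\textbf{Combining the bounds.} Let $\zeta=q^{-2}\sum_{i=1}^q\|B_i\|_2^{-2}$, so that $\zeta\sum_{i=1}^q\|B_i\|_2^2\ge1$. By (\ref{eq:signs}),
\[
1-\sqrt{3\beta}\le\min\{1,F_k\zeta\}\le\sqrt{F_k\zeta}.
\]
Taking expectations gives $1-\sqrt{3\alpha}\le(\E F_k\cdot\E\zeta)^{1/2}$. Since $\E\zeta\le n(\ell+2)/(q(n-r)^2)$, this is \textbf{(A2)}.
\end{proof}

\subsection{The Concentration Arguments}

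We now build the design for Theorem \ref{thm:upper}. Set
\[
\eps=(q/r)^{1/5},\qquad s=\lceil\eps r\rceil+3,\qquad h=\min\{n,\lceil\eps n\rceil+16r\},\qquad k=\lceil C_1\eps r\rceil,
\]
where the absolute constant $C_1$ is chosen at the end. Because $q\ge1$, we have $\eps^3r\ge1$, $s\ge r^{4/5}$ and $\eps n\ge n^{4/5}$.

Let $Q$ be a Haar-distributed element of $SO(n)$, and let $S$ be the span of its first $h$ columns. From here on, $z_1,\dots,z_{n'}$ denote the vectors of Lemma \ref{lem:frame} multiplied by $Q$; they keep the properties stated there. Given $Q$, let $\Omega_1,\dots,\Omega_{n'}$ be independent $n\times(r+s)$ matrices with independent $N(0,P_S)$ columns. The design consists of three groups.
\begin{itemize}
\item \textbf{(G1)} The finite differences that span $\cK(n,k)$. These are not random.
\item \textbf{(G2)} The finite differences along $(z_j,\omega)$, for each $j\le n'$ and each column $\omega$ of $\Omega_j$.
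\item \textbf{(G3)} The finite differences that span $\cK(h,50r)$, carried into $S$ by $Q$.
\end{itemize}
Its size is at most
\begin{equation}\label{eq:count}
Cnk+n'(r+s)+Chr\le nr+C(1+C_1)\eps nr+Cr^2 .
\end{equation}
Let $\cL$ be its span. The next lemma shows that \textbf{(G2)} can prescribe the action of a matrix on $\ran U$ while keeping its norm under control.

\begin{lemma}\label{lem:rows}
Fix $U\in\R^{n\times r}$ with orthonormal columns, and fix $G\in\R^{n\times r}$ with $\|G\|\le3$. With probability at least $1-Ce^{-c\eps n}$, every $U^\top\Omega_j$ has rank $r$, and there are $x_j\in\ran\Omega_j$ such that $X=\sum_jz_jx_j^\top$ satisfies
\[
XU=G\qquad\text{and}\qquad\|X\|\le C_0/\eps .
\]
Here $C_0\ge1$ is an absolute constant that does not depend on $C_1$.
\end{lemma}

\begin{proof}
We use the standard fact that, for a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the events $\sigma_{\max}>\sqrt a+\sqrt b+t$ and $\sigma_{\min}<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$.

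\textbf{Step 1: the subspace $S$.} If $h<n$, then $Q^\top U$ has the law of $\Gamma(\Gamma^\top\Gamma)^{-1/2}$ for a standard Gaussian $n\times r$ matrix $\Gamma$. Outside an event of probability $2e^{-h/32}$, the top $h$ rows of $\Gamma$ have $\sigma_{\min}\ge\sqrt h/2$, and $\|\Gamma\|\le3\sqrt n$. Then $\sigma_{\min}(P_SU)\ge\sqrt\eps/6$. This also holds when $h=n$. So we can write
\[
P_SU=OR,\qquad O^\top O=I_r,\qquad\|R^{-1}\|\le6/\sqrt\eps .
\]
Complete $O$ to an orthonormal basis $(O,O')$ of $S$. Given $Q$, the matrices $\Gamma_j=O^\top\Omega_j$ and $\Gamma_j'=O'^\top\Omega_j$ are independent and standard Gaussian. In particular, $U^\top\Omega_j=R^\top\Gamma_j$ has rank $r$ almost surely.

\textbf{Step 2: truncation.} We have $G=\sum_jz_j(G^\top z_j)^\top$. Let $\tau=3\sqrt{r/n}$, let $g_j$ be the point nearest to $G^\top z_j$ in the centered ball of radius $\tau$, and put
\[
\phi(Q)=\Big(\sum_j\|G^\top z_j-g_j\|^2\Big)^{1/2}.
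\]
For $z$ uniform on the unit sphere, $\|G^\top z\|$ has mean at most $\tau$. Its variance is at most $9/(n-1)$ by the Poincar\'e inequality. Since $\|z_j\|\le1$ and $n'\le2n$, it follows that $\E\phi^2\le36$. The identity $\sum_jz_jz_j^\top=I$ shows that $\phi$ is $3$-Lipschitz in $Q$ for the Frobenius norm. By concentration on $SO(n)$ \citep[Chapter 5]{Meckes}, $\phi\le7$ outside an event of probability $Ce^{-cn}$.

\textbf{Step 3: discarding indices.} Condition on a $Q$ for which the conclusions of Steps 1 and 2 hold, and put $y_j=R^{-\top}g_j$. For $t\ge2e$, let $J$ be the set of indices $j$ such that
\[
\|\Gamma_j^+y_j\|>\frac{t\|y_j\|}{\sqrt s}\qquad\text{or}\qquad\|\Gamma_j^+\|>\frac{t\sqrt r}s .
\]
If $y_j\ne0$, then $\|y_j\|^2/\|\Gamma_j^+y_j\|^2$ has the $\chi^2_{s+1}$ law. So the first event has probability at most $(\sqrt e/t)^{s+1}$. For the second event we use \citet[Proposition 10.4]{HMT}: for $s\ge4$ and $t'\ge1$,
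\[
\Pr\Big(\|\Gamma_j^+\|\ge\frac{e\sqrt{r+s}}{s+1}\,t'\Big)\le t'^{-(s+1)} .
\]
As $r+s\le4r$, the indices belong to $J$ independently, each with probability at most $p:=2(2e/t)^{s+1}$. Since $r\le s^{5/4}$, we can fix an absolute constant $t$ for which $p\le c_0^2e^{-s}/(2er)$. If $b$ is the least integer exceeding $c_0^2n/r$, then
\[
\Pr(|J|\ge b)\le(en'p/b)^b\le e^{-sb}\le e^{-c_0^2\eps n}.
\]
So we may assume that $|J|\le c_0^2n/r\le c_0^2\eps^2n$.

\textbf{Step 4: exact interpolation.} The remainder $G'=G-\sum_{j\notin J}z_jg_j^\top$ satisfies $\|G'\|_2\le\phi+\tau\sqrt{|J|}\le10$. By Lemma \ref{lem:frame}, $G'=\sum_{j\notin J}z_jg_j'^\top$ with $\|g_j'\|\le C/(\eps\sqrt n)$. Define
\[
w_j=\Gamma_j^+R^{-\top}(g_j+g_j')\ \ (j\notin J),\qquad w_j=0\ \ (j\in J),\qquad x_j=\Omega_jw_j .
\]
Using $s\ge\eps r$ and $\eps^3r\ge1$, we get
\[
\|w_j\|\le\frac C{\sqrt\eps}\Big(\frac\tau{\sqrt s}+\frac{\sqrt r}{s}\cdot\frac1{\eps\sqrt n}\Big)\le\frac C{\eps\sqrt n}\Big(1+\frac1{\sqrt{\eps^3r}}\Big)\le\frac C{\eps\sqrt n}.
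\]
Since $x_j=O\Gamma_jw_j+O'\Gamma_j'w_j$,
\[
X=GR^{-1}O^\top+\sum_jz_j(\Gamma_j'w_j)^\top O'^\top .
\]
Now $O^\top U=R$ and $O'^\top U=0$, so $XU=G$. The first term of $X$ has norm at most $18/\sqrt\eps$. The $w_j$ depend only on $Q$ and $\Gamma_1,\dots,\Gamma_{n'}$. Conditionally on these, the matrix with rows $(\Gamma_j'w_j)^\top$ has the law of $\operatorname{diag}(\|w_j\|)\,\Xi$, where $\Xi$ is a standard Gaussian $n'\times(h-r)$ matrix. Outside an event of probability $e^{-n/2}$, we have $\|\Xi\|\le4\sqrt n$. The matrix with columns $z_j$ has norm $1$, so the second term of $X$ has norm at most $C/\eps$.
\end{proof}

The next lemma is deterministic. It shows that \textbf{(G3)} can dominate any matrix on $S$ while agreeing with it on a given subspace.

\begin{lemma}\label{lem:seed}
Let $V\subseteq\R^h$ be a subspace of dimension at most $r$, let $a>0$, and let $A\in\Sym_h$ satisfy $\|A\|\le a$. Then there is $D\in\cK(h,50r)$ with
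\[
0\preceq D-A\preceq4aI\qquad\text{and}\qquad\ker(D-A)=V .
\]
\end{lemma}

\begin{proof}
Let $P_\perp=I-P_V$. Every $B\in\Sym_h$ satisfies
\[
\|B-P_\perp BP_\perp\|_2^2=\|P_VB\|_2^2+\|P_\perp BP_V\|_2^2\le2r\|B\|^2 .
\]
Start from $R_0=A-2aI$. Given $R_i$, Lemma \ref{lem:approx} provides $D_i\in\cK(h,50r)$ such that
\[
R_{i+1}:=R_i-P_\perp R_iP_\perp-D_i\qquad\text{satisfies}\qquad\|R_{i+1}\|\le\|R_i\|/5 .
\]
The series $D:=2aI+\sum_{i\ge0}D_i$ converges in $\cK(h,50r)$. By telescoping,
\[
D-A=P_\perp\Big(2aI-A-\sum_{i\ge1}R_i\Big)P_\perp .
\]
Since $\sum_{i\ge1}\|R_i\|\le3a/4$, the matrix in parentheses has its spectrum in $[a/4,15a/4]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $n$ is below an absolute constant, we measure all entries. Otherwise the failure probability in Lemma \ref{lem:rows} is at most $1/n$, because $\eps n\ge n^{4/5}$.

Fix $H\in\cH(r,q)$, and choose $U\in\R^{n\times r}$ with orthonormal columns and $\ran H\subseteq\ran U$. Let $P$ be the projection onto the negative eigenspace of $H$, and put
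\[
\lambda:=\sqrt{q/k}\le\eps^2/\sqrt{C_1}.
\]
By Lemma \ref{lem:approx}, some $D_1\in\cK(n,k)$ has $\|D_1-P\|\le\lambda$. The matrix $N:=2I+(D_1-P)/\lambda$ is not random, and
\[
I\preceq N\preceq3I,\qquad P+\lambda N=D_1+2\lambda I\in\cL .
\]

Apply Lemma \ref{lem:rows} with $G=NU$, and assume that its conclusion holds. Then
\[
X+X^\top\in\cL,\qquad X=XP_S,\qquad(N-X)U=0 .
\]
The matrix $A:=X^\top N^{-1}X$ is supported on $S$, and $\|A\|\le a:=C_0^2/\eps^2$. Apply Lemma \ref{lem:seed} inside $S$ with $V=\ran(P_SU)$. This gives $D_2\in\cL$, supported on $S$, such that $0\preceq D_2-A\preceq4aI$. Moreover, $(D_2-A)x=0$ if and only if $P_Sx\in V$. Define
\begin{equation}\label{eq:square}
W:=N-X-X^\top+D_2=(N-X)^\top N^{-1}(N-X)+(D_2-A).
\end{equation}
The first expression shows that $P+\lambda W\in\cL$. The second shows that $W\succeq0$, that $WU=0$, and that $\|W\|\le(3+\sqrt a)^2+4a\le20a$.

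We claim that $\ker W=\ran U$. If $Wx=0$, then both terms on the right of (\ref{eq:square}) annihilate $x$. The second term gives $P_Sx=P_SUw$ for some $w$. For $x'=x-Uw$ we then have $Xx'=0$, while the first term gives $(N-X)x'=0$. Hence $Nx'=0$ and $x'=0$.

Now fix $C_1>400C_0^4$, so that $\lambda\|W\|<1$, and consider
\[
Y:=I-2(P+\lambda W)\in\cL .
\]
This matrix acts as $-1$ on the negative eigenspace of $H$, and as $+1$ on the orthogonal complement of that eigenspace in $\ran U$. On $(\ran U)^\perp$ its eigenvalues lie in $(-1,1)$.

Finally, suppose that $UKU^\top$ is symmetric and orthogonal to $\cL$. By \textbf{(G2)}, $z_j^\top UKU^\top\Omega_j=0$ for all $j$. Each $U^\top\Omega_j$ has rank $r$ and the $z_j$ span $\R^n$, so $K=0$. By Lemma \ref{lem:cert}(ii), $H$ is recovered. The size bound is (\ref{eq:count}), since $\eps r=r^{4/5}q^{1/5}$.
\end{proof}

\section{Conclusion}

For $r\to\infty$ and $r=o(n)$, well-chosen finite differences let the symmetric trace norm program recover a Hessian from $(1+o(1))nr$ measurements if and only if the less frequent sign accounts for $o(r)$ of its eigenvalues. Convex functions need no measurement beyond the dimension count, and one direction of negative curvature forces at least $\frac14n\log r$ more. The exact order of the excess remains open when $q/r\to0$, as does the best constant for arbitrary sign patterns. We have not analyzed noise or a positive step size $\delta$.

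\appendix
\section{Auxiliary Propositions and Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Put $k'=81k$. If $2k'>N$, take all the matrices $e_i\odot e_j$. Otherwise, by \citet[Theorem 2.2]{CZ}, there are $m\le CNk'$ pairs $(u_i,v_i)$ for which the seminorm $\rho(\Delta)=\frac1m\sum_i|u_i^\top\Delta v_i|$ satisfies
\[
\tfrac14\|\Delta\|_2\le\rho(\Delta)\le2\|\Delta\|_2\qquad\text{whenever }\operatorname{rank}\Delta\le k' .
\]
Let $\cK$ be spanned by the $u_i\odot v_i$ and the $e_i\odot e_i$. Take $\Delta\in\cK^\perp$, so that $\rho(\Delta)=0$. Split its spectral decomposition into blocks $\Delta_0,\Delta_1,\dots$ of $k'$ terms each, in decreasing order of absolute eigenvalue. Then $\sum_{i\ge1}\|\Delta_i\|_2\le\|\Delta\|_1/\sqrt{k'}$, and
\[
\|\Delta_0\|_2\le4\rho(\Delta_0)\le4\sum_{i\ge1}\rho(\Delta_i)\le8\sum_{i\ge1}\|\Delta_i\|_2 .
\]
Hence $\|\Delta\|_2\le\|\Delta\|_1/\sqrt k$. By duality,
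\[
\min_{D\in\cK}\|A-D\|=\max\{\langle A,\Delta\rangle:\Delta\in\cK^\perp,\ \|\Delta\|_1\le1\}\le\|A\|_2/\sqrt k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:frame}]
By \citet{GG}, for $1\le m<n'$ the space $\R^{n'}$ has a subspace of codimension $m$ on which $\|y\|\le C\sqrt{\log(en'/m)/m}\,\sum_j|y_j|$. Take $m=\lceil\eps n\rceil$, and let the $z_j^\top$ be the rows of an $n'\times n$ matrix whose columns are an orthonormal basis of this subspace. Since $\log(en'/m)\le C/\eps$, a suitable $c_0$ gives
\[
\sum_j|z_j^\top x|\ge2c_0\eps\sqrt n\,\|x\|\qquad\text{for all }x\in\R^n .
\]
The indices in $J$ contribute at most $\sqrt{|J|}\,\|x\|\le c_0\eps\sqrt n\,\|x\|$. Apply this to each column of $\Delta\in\R^{n\times r}$. Minkowski's inequality yields
\[
\sum_{j\notin J}\|\Delta^\top z_j\|\ge c_0\eps\sqrt n\,\|\Delta\|_2 .
\]
The left side is the support function of the compact convex set $\{\sum_{j\notin J}z_jg_j^\top:\|g_j\|\le1\}$. So this set contains the Frobenius ball of radius $c_0\eps\sqrt n$.
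\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:psd}]
Averaging over the design and applying Lemma \ref{lem:dim} with $q=0$ gives $M^*\ge d$.

For the converse, work in a uniformly random orthonormal basis $e_1,\dots,e_n$, and let $0<\gamma<1$ and $t>0$. Start from the $d$ pairs $(e_i,e_j)$ with $i\le\min\{j,r\}$, and make the replacements
\[
(e_1,e_j)\to(e_1+te_j,\,e_j)\quad(j>r),\qquad(e_1,e_1)\to\Big(e_1,\ \sum_{j>r}e_j-t\gamma e_1\Big).
\]
The sum of the matrices of the first kind, minus the last matrix, is $t(\gamma e_1e_1^\top+\sum_{j>r}e_je_j^\top)$. So the span $\cL(t)$ has a basis that converges, as $t\to0$, to a basis of the $d$-dimensional space
\[
\cL(0)=\{A\in\Sym_n:\ (A_{ij})_{i,j>r}=aI\text{ and }A_{11}=\gamma a\text{ for some }a\in\R\}.
\]

Fix $H\in\cH(r,0)$ and $U$ as in Lemma \ref{lem:cert}. Let $U_1$ and $U_2$ be the first $r$ and the last $n-r$ rows of $U$ in the random basis. Almost surely $U_1$ is invertible. Put $B=(-U_2U_1^{-1},\ I_{n-r})$ and $Z=B^\top B$. Then $Z\succeq0$, its kernel is $\ran U$, and its lower right block is $I$. The entry $Z_{11}=\|U_2U_1^{-1}e_1\|^2$ has the law of $\chi^2_{n-r}/\chi^2_1$, with independent numerator and denominator. Therefore
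\[
\Pr(Z_{11}\le1)\le\E e^{(\chi_1^2-\chi^2_{n-r})/4}\le\sqrt2\,(2/3)^{n/4}<1/n .
\]
When $Z_{11}>1$, the number $\theta=(1-\gamma)/(Z_{11}-\gamma)$ is positive and tends to $0$ as $\gamma\to1$. So we can fix $\gamma$, depending only on $n$ and $r$, such that the event $\{Z_{11}>1,\ \theta\|Z\|<2\}$ has probability greater than $1-1/n$.

On this event, $Y=I-\theta Z$ lies in $\cL(0)$, satisfies $YU=U$, and has its other eigenvalues in $(-1,1)$. Suppose that $A\in\cL(0)$ has $AU=0$. Then $A-aZ$ annihilates $U$ and has a zero lower right block, so it vanishes because $U_1$ is invertible. Comparing $(1,1)$ entries gives $a=0$, and so $A=0$. Counting dimensions, we obtain
\[
\cL(t)\oplus\{A\in\Sym_n:AU=0\}=\Sym_n
\]
for $t=0$, and hence for all small $t$. For such $t$, no nonzero $UKU^\top$ is orthogonal to $\cL(t)$, and the unique $Y(t)\in\cL(t)$ with $Y(t)U=U$ tends to $Y$ as $t\to0$. Thus Lemma \ref{lem:cert}(ii) applies for all sufficiently small $t$. The law of $U$ in the random basis does not depend on $H$. So a single $t>0$ gives recovery with probability at least $1-1/n$ for every $H\in\cH(r,0)$.
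\end{proof}

\end{document}
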